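# Connected superpixels for smooth signals on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of smooth graph signals by signals that are constant on a few connected groups of nodes. We first prove that every weighted graph has a partition into at most $2k$ connected groups on which averaging approximates every signal $x$ with squared error $O(\log^2(2k))\,x^\top Lx/\lambda_{k+1}$. Up to the logarithmic factor, which does not depend on the size of the graph, this is the guarantee of the first $k$ Fourier modes. With $k+s$ groups, $0\le s\le k$, the factor becomes $O(\frac{k}{s+1}\log^2(2k))$. Second, we prove that every graph splits into at most $k$ overlapping weighted graphs, each with spectral gap $\Omega(\lambda_{k+1}/\log^2(2k))$. This is a converse to the classical lower bound on $\lambda_{k+1}$ by decomposition. Both constructions are deterministic and take polynomial time. Finally, we show that the factor $k/(s+1)$ and one factor $\log k$ are unavoidable.

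## 1. Introduction

Interactive image editing often runs on superpixels, which are connected regions of the image that are each treated as one unknown [2]. Puy and Pérez [1] analysed this practice on an arbitrary graph. They showed that bandlimited signals can be sampled by groups of nodes, and reconstructed in a much smaller dimension when they are nearly constant on each group. In their work the groups are given and near constancy is a hypothesis. This leaves a basic question. Does every graph have a small number of connected groups on which *all* its smooth signals are nearly constant?

The natural benchmark is the graph Fourier basis. Projection on its first $k$ vectors approximates $x$ with squared error at most $x^\top Lx/\lambda_{k+1}$, and no $k$-dimensional space has a better guarantee. We show that about $k$ connected groups nearly match it.

The usual way to certify a partition is to bound the spectral gap of each induced subgraph. This is done in sampling from averages [3] and in aggregation multigrid [4]. Graph coarsening uses related local costs [5]. Improving on Tanaka [6], Oveis Gharan and Trevisan [7] found at most $k$ groups with inner conductance $\Omega(\lambda_{k+1}/k^2)$ for the normalised Laplacian (see [8] for recent algorithms). Through Cheeger's inequality, this gives gaps of order $\lambda_{k+1}^2/k^4$. Section 5.3 shows that induced gaps must lose a factor $k$, however many groups are allowed as a function of $k$.

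Other results drop one of our requirements. Kwok *et al.* [9] approximate a given signal by a function with $O(k)$ values, but the level sets depend on the signal and need not be connected. Random spanning forests [10] give connected groups with expected squared error at most $x^\top Lx/q$. However, the expected number of trees is $\sum_j q/(q+\lambda_j)$, which can be proportional to the number of nodes at $q=\lambda_{k+1}$. Li and Schild [11] construct small minors that preserve the inverse Laplacian on a subspace, which does not by itself control the averaging error. Higher-order Cheeger inequalities [12, 13] produce sets with small boundary, without bounding the variation of signals inside them.

### 1.1. Contributions

First, we construct on every graph $2k$ connected groups that match the Fourier benchmark up to a factor $O(\log^2(2k))$, for all signals at once (Theorem 2.2). There is no assumption on the degrees, the geometry or the eigengaps. The number of groups can be lowered to $k$, at a price that is optimal up to the same factor.

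Second, we characterise $\lambda_{k+1}$, up to $O(\log^2(2k))$, as the best spectral gap obtainable by splitting the graph into $k$ overlapping pieces (Theorem 2.4).

Third, we prove a rounding theorem for acyclic flows with matrix-valued costs (Theorem 4.4). It replaces a fractional flow by a forest at the price of a few extra roots. This is the step that keeps the groups connected.

Finally, we give lower bounds in Section 5.

### 1.2. Applications

For edit propagation, our result supplies groups that satisfy the piecewise constant hypothesis of [1]. It also shows that one label per group, copied over that group, is an accurate reconstruction method (Section 3).

For spectral clustering, suppose that $\lambda_{k+1}\ge C\epsilon^{-2}k\log^2(2k)\,\lambda_k$ for a large enough constant $C$. Then every $k$-bandlimited signal is within relative distance $\epsilon$ of a signal that is constant on each of at most $k$ fixed connected clusters.

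In the study of multimodal Markov chains, one uses that a mixture of $k$ rapidly mixing components has a large $\lambda_{k+1}$ [14, 15]. Theorem 2.4 gives the converse for finite reversible chains.

### 1.3. Notations and definitions

The graph has a set $V$ of $n$ nodes, symmetric weights $W_{uv}\ge0$ and node masses $\mu_u>0$. We write
$$
\langle x,y\rangle=\sum_u\mu_ux_uy_u,\qquad (Lx)_u=\frac1{\mu_u}\sum_vW_{uv}(x_u-x_v),
$$
$$
\mathcal E(x)=\langle x,Lx\rangle=\sum_{\{u,v\}}W_{uv}(x_u-x_v)^2 .
$$
The eigenvalues of $L$ are $0=\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $f_1,\dots,f_n$. Unit masses give the combinatorial Laplacian. Masses equal to the degrees give the spectrum of the normalised Laplacian. A signal is *$j$-bandlimited* if it lies in the span of $f_1,\dots,f_j$.

A set is *connected* if the edges of positive weight inside it connect it. For $A\subseteq V$, we denote its mass by $\mu(A)$ and its indicator by $1_A$, and we put
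$$
\operatorname{Var}_A(x)=\min_c\sum_{u\in A}\mu_u(x_u-c)^2 .
$$
Products of signals are entrywise. For vector-valued signals, $\|\cdot\|^2$ and $\mathcal E$ are summed over the coordinates.

Throughout, $1\le k<n$ and $\lambda_{k+1}>0$. The letter $C$ denotes universal constants. Running times count exact arithmetic operations and symmetric eigendecompositions.

## 2. Grouping the nodes

### 2.1. Connected groups

Let $\mathcal N_1,\dots,\mathcal N_N$ be a partition of $V$, and let $\Pi$ replace a signal by its $\mu$-weighted mean on each group. Thus $\Pi$ is the orthogonal projection on the piecewise constant signals.

**Definition 2.1 (Loss of a partition).** The *loss at order $k$* is the smallest $\kappa$ such that
$$
\|x-\Pi x\|^2\le\kappa\,\frac{\mathcal E(x)}{\lambda_{k+1}}\qquad\text{for all }x\in\mathbb R^n .
$$

**Theorem 2.2 (Connected groups).** *For every graph and every integer $0\le s\le k$, there is a partition into at most $k+s$ connected groups whose loss at order $k$ is at most*
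$$
C\,\frac{k}{s+1}\,\log^2(2k).
$$
*It can be computed deterministically in polynomial time.*

*Proof.* See Appendix C. ∎

In particular, for $0<\delta\le1$, at most $(1+\delta)k$ connected groups achieve loss $C\delta^{-1}\log^2(2k)$.

### 2.2. Overlapping groups

In Theorem 2.2, the variation of a signal inside a group may be paid for by edges outside that group. If the groups are allowed to share nodes and edges, each one can satisfy its own Poincaré inequality.

**Definition 2.3 (Splitting).** A *splitting* into $m$ pieces consists of nonnegative masses $\mu^{(i)}$ and symmetric nonnegative weights $W^{(i)}$, $i=1,\dots,m$, such that
$$
\sum_i\mu^{(i)}=\mu,\qquad \sum_iW^{(i)}\le W\quad\text{entrywise},
$$
and such that each edge of $W^{(i)}$ has both ends in the support of $\mu^{(i)}$. The splitting has *gap at least $\Gamma$* if, for all $i$ and all $x$,
$$
\Gamma\,\min_c\sum_u\mu^{(i)}_u(x_u-c)^2\le\sum_{\{u,v\}}W^{(i)}_{uv}(x_u-x_v)^2. \tag{1}
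$$

**Theorem 2.4 (Splitting into $k$ expanders).** *Let $\Gamma_k$ be the supremum of the gaps of splittings into at most $k$ pieces. Then*
$$
\frac{\lambda_{k+1}}{C\log^2(2k)}\le\Gamma_k\le\lambda_{k+1}.
$$
*A splitting that achieves the lower bound can be computed deterministically in polynomial time.*

*Proof.* See Appendix C. ∎

The upper bound is the classical decomposition argument, used for instance in [14, 15]. The new statement is the lower bound, which needs no extra piece.

## 3. Fast reconstruction

**Corollary 3.1.** *Every graph has a partition into at most $2k$ connected groups with the following properties.*

1. *Every $j$-bandlimited signal satisfies $\|x-\Pi x\|\le\epsilon\|x\|$, where $\epsilon^2=C\log^2(2k)\,\lambda_j/\lambda_{k+1}$.*
2. *Fix a signal $x$ and a noise vector $y$. In each group, draw one node with probability proportional to its mass, and copy the value of $x+y$ at this node to the whole group. The result $\hat x$ satisfies*
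$$
\mathbb E\|x-\hat x\|^2\le C\log^2(2k)\,\frac{\mathcal E(x)}{\lambda_{k+1}}+2\|y\|^2 .
$$

*Proof.* Take $s=k$ in Theorem 2.2. The first claim follows from $\mathcal E(x)\le\lambda_j\|x\|^2$. For the second, let $T$ be the random copying operator. A computation in each group gives $\mathbb E\|x-Tx\|^2=2\|x-\Pi x\|^2$ and $\mathbb E\|Ty\|^2=\|y\|^2$. Now use $\hat x=Tx+Ty$. ∎

We make three remarks.

- The first claim is the piecewise constant hypothesis of [1, Theorem 3.1], here valid for all $j$-bandlimited signals.
- When $\epsilon<1$, the group averages stably embed these signals, since $(1-\epsilon^2)\|x\|^2\le\|\Pi x\|^2\le\|x\|^2$.
- The decoder in the second claim solves no linear system and does not require $x$ to be bandlimited.

## 4. Construction of the groups

We first find sets on which signals vary little, ignoring connectivity. We then extract connected cores near these sets. Last, we attach the other nodes along a forest.

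Both theorems are invariant under scaling of $W$, so in this section and in the appendices we assume that $\lambda_{k+1}=288$. We put
$$
J=\lceil\log_2(k+1)\rceil,\qquad K=1+288J^2 .
$$

### 4.1. Seeds

Let $H=(I+L)^{-1}$. This low-pass filter has nonnegative entries and fixes the constants. For disjoint sets $A_1,\dots,A_m$, define
$$
\phi_i=H1_{A_i},\qquad \mathcal E_i(x)=\sum_{\{u,v\}}W_{uv}\,\phi_i(u)\phi_i(v)\,(x_u-x_v)^2 .
$$
Then $\phi_i\ge0$ and $\sum_i\phi_i\le1$, so that $\sum_i\mathcal E_i\le\mathcal E$.

**Lemma 4.1.** *One can find disjoint nonempty sets $A_1,\dots,A_m$, with $m\le k$ and union $A$, such that*

- *(a) $\phi_i\ge1/3$ on $A_i$;*
- *(b) $\operatorname{Var}_{A_i}(x)\le288J^2\,\mathcal E_i(x)$ for all $x$;*
- *(c) $\|g\|^2\le144\,\mathcal E(g)+145\,\|1_Ag\|^2$ for all $g\ge0$.*

*Proof.* See Appendix A. ∎

The proof splits sets of small conductance until they expand internally, an idea used in [6, 7]. We apply it to the dense graph defined by $H$, whose relevant eigenvalue is of order one. The seeds $A_i$ need not be connected in the original graph.

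### 4.2. Connected cores

Let $a_i(x)$ be the mean of $x$ on $A_i$, and put $G_i=\phi_i\cdot(x-a_i(x))$. The signal $G_i$ depends linearly on $x$.

**Lemma 4.2.** *One can find at most $k$ disjoint connected sets, called cores, each with a label in $\{1,\dots,m\}$, whose union $\mathcal C$ satisfies*
$$
\|g\|^2\le400\,\mathcal E(g)\qquad\text{for all }g\text{ that vanish on }\mathcal C. \tag{2}
$$
*Moreover, for all $x$ and $i$,*
$$
\|G_i\|^2+\mathcal E(G_i)\le K\,\mathcal E_i(x), \tag{3}
$$
$$
|x_v-a_i(x)|\le6\,|G_i(v)|\qquad\text{for all }v\text{ in a core with label }i. \tag{4}
$$

*Proof.* See Appendix A. ∎

### 4.3. Attaching the remaining nodes

Set $\psi=0$ on $\mathcal C$. On each connected component of $V\setminus\mathcal C$, let $\psi$ be a lowest eigenvector of the corresponding principal submatrix of $L$. By the Perron–Frobenius theorem we can take it positive. By (2),
$$
L\psi\ge\psi/400>0\qquad\text{on }V\setminus\mathcal C. \tag{5}
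$$

Call $e=(u,v)$ an *arc* if $W_{uv}>0$ and $\delta_e:=\psi_u-\psi_v>0$. The arcs form an acyclic directed graph. No arc leaves a node of $\mathcal C$, and by (5) some arc leaves every other node. Write $\nabla_ez=z_u-z_v$ and $b_u=\mu_u\psi_u$.

Along a directed path $\gamma$ from $u$ to $r$, the numbers $\delta_e$ sum to at most $\psi_u$. As in the method of canonical paths [16], the Cauchy–Schwarz inequality gives, for any vector-valued signal $z$,
$$
\mu_u\,|z_u-z_r|^2\le b_u\sum_{e\in\gamma}\frac{|\nabla_ez|^2}{\delta_e}. \tag{6}
$$

Consider the random walk that leaves each node along an arc chosen with probability proportional to $W_e\delta_e$, until it reaches $\mathcal C$. It defines the flow
$$
F_e=\sum_ub_u\,\mathbb P(\text{the walk from }u\text{ uses }e).
$$

**Lemma 4.3.** *Every arc satisfies $F_e\le400\,W_e\delta_e$.*

*Proof.* We argue by induction on decreasing values of $\psi$. By (5) and the induction hypothesis, the total flow leaving $u\notin\mathcal C$ is
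$$
b_u+\sum_{e\text{ into }u}F_e\le400\Big(\mu_u(L\psi)_u+\sum_{e\text{ into }u}W_e\delta_e\Big)=400\sum_{e\text{ out of }u}W_e\delta_e .
$$
It is shared among the outgoing arcs in proportion to $W_e\delta_e$. ∎

This walk distributes each node among the cores, which is enough for Theorem 2.4. For connected groups, routes that meet must stay together, and a single choice of routes must work for every signal.

A *routing* assigns to each node outside $\mathcal C$ either one outgoing arc or the status of a *stop*. Following the assigned arcs from $u$ gives a path $\gamma_u$, possibly empty. It ends at a node $r(u)$ that is a stop or lies in $\mathcal C$.

**Theorem 4.4 (Rounding a flow to a forest).** *Consider any finite acyclic directed graph, and let $\mathcal C$ be its set of nodes without outgoing arcs. Give each node a supply $b_u\ge0$ and each arc a positive semidefinite matrix $X_e\in\mathbb R^{k\times k}$. Suppose that there are random paths $\tilde\gamma_u$ from $u$ to $\mathcal C$ with*
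$$
\sum_ub_u\,\mathbb E\sum_{e\in\tilde\gamma_u}X_e\preceq I. \tag{7}
$$
*Then, for each integer $0\le s\le k$, one can compute in polynomial time a routing with at most $s$ stops such that*
$$
M:=\sum_ub_u\sum_{e\in\gamma_u}X_e\preceq\frac{2200\,k}{s+1}\,I .
$$

*Proof.* See Appendix B. ∎

Flows supported on forests are known as confluent flows, and [17] studies their congestion. Our proof moves a barrier in the manner of [18], and restores it by local search. Sparsification of matrix sums under linear constraints is a closely related problem [19]. We use no result from these works.

## 5. Lower bounds

### 5.1. The number of groups

**Proposition 5.1.** *For $0\le s<k$, there is a graph with unit masses and weights on which every partition into at most $k+s$ connected groups has loss at least $k/(2s+2)$.*

*Proof.* Let $q=\lfloor k/(s+1)\rfloor$. Take $s+1$ disjoint stars with $q$ leaves each, and add $k-q(s+1)$ isolated nodes. Each star has $q$ eigenvalues at most $1$ and one equal to $q+1$. Thus $\lambda_{k+1}=q+1$.

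There are $k+s+1$ nodes, so some group contains an edge, and hence a leaf $u$. For $x=1_{\{u\}}$ we have $\mathcal E(x)=1$ and $\|x-\Pi x\|^2\ge1/2$. ∎

### 5.2. The logarithmic factor

**Proposition 5.2.** *For $k\ge2$, there is a graph with unit masses and weights on which every partition into at most $4k^2$ groups has loss at least $\ln(2k)/50$. On the same graph, $\Gamma_k\le50\lambda_{k+1}/\ln(2k)$.*

*Proof.* Take the hypercube $\{-1,1\}^d$ with $d=\lceil8\ln(2k)\rceil\le18\ln k$. The eigenvalue $2j$ has multiplicity $\binom dj$. The entropy bound on binomial sums gives $\sum_{j\le d/200}\binom dj\le e^{d/30}\le k$. Hence $\lambda_{k+1}>d/100$.

Let $U$ be a uniform node and let $Y$ be its group. By Pinsker's inequality and the independence of the coordinates, the mutual informations satisfy
$$
\frac12\sum_{a=1}^d\mathbb E\big[\mathbb E[U_a\mid Y]^2\big]\le\sum_{a=1}^dI(U_a;Y)\le I(U;Y)\le\ln(4k^2)\le\frac d4 .
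$$
So some coordinate function $x$ has $\|x-\Pi x\|^2\ge n/2$, while $\mathcal E(x)=2n$. The loss is therefore at least $\lambda_{k+1}/4\ge\ln(2k)/50$.

For a splitting, let $Y=i$ with probability $\mu^{(i)}_U$. The same argument applies, and summing (1) over $i$ gives $\Gamma n/2\le2n$. ∎

### 5.3. Induced subgraphs

Theorem 2.4 fails for disjoint induced subgraphs, as the following variant of an example in [7] shows. Take $k$ hubs of mass $B$ and $B$ light nodes of mass $1$. Join each hub to each light node with weight $1$. Signals that vanish on the hubs satisfy $\mathcal E(x)=k\|x\|^2$, so $\lambda_{k+1}\ge k$.

In any partition into fewer than $B$ groups, some group contains two light nodes. If it has at most one hub, take the difference of the indicators of these two nodes. Otherwise take the difference of the indicators of two of its hubs. In both cases the signal has mean zero and Rayleigh quotient at most $1$ in the induced subgraph. The induced gap is thus at most $\lambda_{k+1}/k$, and $B$ is arbitrary.

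## 6. Discussion and Conclusion

We proved that every graph has about $k$ connected groups that approximate its smooth signals almost as well as $k$ Fourier modes. We also proved that a large $\lambda_{k+1}$ is always explained by a splitting into $k$ pieces with large spectral gaps.

Two limitations remain. First, the worst-case loss for $2k$ connected groups, and the worst-case ratio $\lambda_{k+1}/\Gamma_k$, are only located between $\log k$ and $\log^2k$. The square comes from Cheeger's inequality in Lemma 4.1(b), and the other steps lose only constants. Second, our constants are large and the algorithm uses the dense matrix $H$. A version that scales to large images would need further ideas.

## Appendix A – Proof of Lemmas 4.1 and 4.2

We use two standard facts, see for example [9].

**Lemma A.1.** *On any weighted graph, there are no $k+1$ nonzero signals with disjoint supports whose Rayleigh quotients are all smaller than $\lambda_{k+1}/2$.*

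*Proof.* An edge meets at most two supports. Every nonzero signal in the span would therefore have Rayleigh quotient smaller than $\lambda_{k+1}$, contradicting the min-max principle. ∎

**Lemma A.2 (Cheeger's inequality).** *Let $h$ be symmetric nonnegative weights on a set $B$, with $\sum_{v\in B}h_{uv}\le\mu_u$. For every nonzero $g\ge0$ on $B$, some nonempty set $S=\{g>\theta\}$ with $\theta\ge0$ satisfies*
$$
\left(\frac{h(S,B\setminus S)}{\mu(S)}\right)^2\le\frac{2\sum_{\{u,v\}\subseteq B}h_{uv}(g_u-g_v)^2}{\|g\|^2}.
$$
*Here $h(S,S')=\sum_{u\in S,v\in S'}h_{uv}$.*

We also need a form of the ground state identity. For any signals $\phi$ and $x$,
$$
(\phi_ux_u-\phi_vx_v)^2=\phi_u\phi_v(x_u-x_v)^2+(\phi_u-\phi_v)(\phi_ux_u^2-\phi_vx_v^2).
$$
Take $\phi=\phi_i$, sum over the edges with weights $W_{uv}$, and use $\phi_i+L\phi_i=1_{A_i}$. This gives
$$
\|\phi_ix\|^2+\mathcal E(\phi_ix)=\mathcal E_i(x)+\langle1_{A_i},\phi_ix^2\rangle\le\mathcal E_i(x)+\|1_{A_i}x\|^2. \tag{8}
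$$

*Proof of Lemma 4.1.* The weights $h_{uv}=\mu_uH_{uv}$ are symmetric and nonnegative, and $\sum_vh_{uv}=\mu_u$. Their energy is
$$
\mathcal H(x):=\sum_{\{u,v\}}h_{uv}(x_u-x_v)^2=\langle x,(I-H)x\rangle\le\min\{\mathcal E(x),\|x\|^2\}.
$$
Let $\mathcal H_B$ be the same sum restricted to pairs in $B$. Put $\partial B=h(B,V\setminus B)$ and $\Phi(B)=\partial B/\mu(B)$.

The $(k+1)$-th eigenvalue of $I-H$ is $288/289$. By Lemma A.1 applied to indicators, at most $k$ disjoint sets can have $\Phi\le1/3$.

**[Splitting a set].** Call $B$ *tight* if every nonempty $S\subseteq B$ has $\Phi(S)\ge\Phi(B)$. A minimiser of $\Phi$ among the nonempty subsets of a given set is tight. It can be found by parametric maximum flow [20].

Let $\beta=1/(12J)$. Call $B$ *cohesive* if $\operatorname{Var}_B(x)\le2\beta^{-2}\mathcal H_B(x)$ for all $x$. This is an eigenvalue condition, and singletons satisfy it.

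Suppose that $B$ is tight and not cohesive. Take a violating signal and subtract its $\mu$-median on $B$. Its positive part or its negative part has Rayleigh quotient smaller than $\beta^2/2$ for $\mathcal H_B$. Lemma A.2 then gives a partition of $B$ into nonempty sets $S,S'$ with
$$
h(S,S')\le\beta\min\{\mu(S),\mu(S')\}.
$$
We have $\partial S+\partial S'=\partial B+2h(S,S')$, and tightness gives $\partial S'\ge\Phi(B)\mu(S')$. Hence $\Phi(S)\le\Phi(B)+2\beta$. The same bound holds for $S'$.

**[Selecting the seeds].** Start from a tight set with $\Phi\le1/6$. If it is not cohesive, split it as above, replace each part by a subset that minimises $\Phi$, and continue in both parts. All sets obtained up to depth $J$ satisfy $\Phi\le1/6+2\beta J=1/3$.

If no set of depth smaller than $J$ were cohesive, we would obtain $2^J>k$ disjoint sets with $\Phi\le1/3$, which is impossible. After $O(k)$ splits we therefore find a tight cohesive set with $\Phi\le1/3$.

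Declare this set a seed. Repeat as long as the nodes outside the seeds contain a nonempty set with $\Phi\le1/6$. The seeds are disjoint, so there are at most $k$ of them.

**[Proof of (a)].** For $u\in A_i$, tightness gives
$$
\partial A_i-\Phi(A_i)\mu_u\le\partial(A_i\setminus\{u\})\le\partial A_i+\mu_u(2\phi_i(u)-1).
$$
Since $\Phi(A_i)\le1/3$, we get $\phi_i(u)\ge1/3$.

**[Proof of (b)].** Put $y=1_{A_i}x$. Expanding the squares gives
$$
\mathcal H_{A_i}(x)=\langle1_{A_i},\phi_ix^2\rangle-\langle y,Hy\rangle .
$$
Since $H^{-1}=I+L$, every $z$ satisfies $\langle y,Hy\rangle\ge2\langle y,z\rangle-\|z\|^2-\mathcal E(z)$. With $z=\phi_ix$, the equality in (8) yields
$$
\langle y,Hy\rangle\ge\langle1_{A_i},\phi_ix^2\rangle-\mathcal E_i(x).
$$
So $\mathcal H_{A_i}\le\mathcal E_i$. Claim (b) follows because $A_i$ is cohesive and $2\beta^{-2}=288J^2$.

**[Proof of (c)].** Every nonempty subset of $V\setminus A$ has $\Phi>1/6$. Lemma A.2 on $V$, applied to $g-1_Ag$, gives
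$$
\|g-1_Ag\|^2\le72\,\mathcal H(g-1_Ag)\le144\,\mathcal E(g)+144\,\|1_Ag\|^2 .
$$
Adding $\|1_Ag\|^2$ proves (c). ∎

*Proof of Lemma 4.2.* Let $T_i=\{\phi_i>1/6\}$. For $i=1,\dots,m$ in turn, remove the earlier cores from $T_i$ and examine the connected components of what remains. A component becomes a core with label $i$ if it supports a nonzero signal $g$ with $\mathcal E(g)<144\|g\|^2$. Since $144=\lambda_{k+1}/2$, Lemma A.1 shows that there are at most $k$ cores.

Inequality (4) holds because these cores lie in $T_i$. Inequality (3) follows from (8), applied to $x-a_i(x)$, and from Lemma 4.1(b).

It remains to prove (2). Let $g$ vanish on $\mathcal C$. Replacing $g$ by $|g|$, we may assume $g\ge0$. Put
$$
g_i=(\phi_i-1/6)_+\,g=(\phi_ig-g/6)_+ .
$$

**[Lower bound on the energies].** The signal $g_i$ is supported on the components rejected at step $i$. No edge joins two of these, so $\mathcal E(g_i)\ge144\|g_i\|^2$. By Lemma 4.1(a), $g_i\ge g/6$ on $A_i$. Therefore
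$$
\sum_i\mathcal E(g_i)\ge4\,\|1_Ag\|^2 .
$$

**[Upper bound on the energies].** On every edge,
$$
(\nabla g_i)^2\le2(\nabla(\phi_ig))^2+(\nabla g)^2/18,
$$
and $\nabla g_i=0$ unless the edge meets $T_i$. A node lies in at most five sets $T_i$, so an edge meets at most ten. With (8), we obtain
$$
\sum_i\mathcal E(g_i)\le2\sum_i\mathcal E(\phi_ig)+\mathcal E(g)\le3\,\mathcal E(g)+2\,\|1_Ag\|^2 .
$$

The two bounds give $\|1_Ag\|^2\le\frac32\mathcal E(g)$. Lemma 4.1(c) now gives (2). ∎

## Appendix B – Proof of Theorem 4.4

Let $n$ be the number of nodes. For $\alpha\ge0$ and a routing with $\nu$ stops, define
$$
\Psi_\alpha=-\ln\det(I-\alpha M)+\nu/50,
$$
with $\Psi_\alpha=+\infty$ unless $\alpha M\prec I$. Both terms are nonnegative.

Suppose that $\Psi_\alpha$ is finite and put $R=(I-\alpha M)^{-1}\succeq I$. Give each arc the length $\alpha\operatorname{tr}(RX_e)$. Let $p(u)$ be the length of the current route $\gamma_u$, and let $d(u)$ be the length of a shortest directed path from $u$ to $\mathcal C$. By the definition of $M$ and by (7),
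$$
\sum_ub_up(u)=\alpha\operatorname{tr}(RM),\qquad\sum_ub_ud(u)\le\alpha\operatorname{tr}R. \tag{9}
$$

**[Local moves].** For each $u\notin\mathcal C$, fix a shortest path $u=v_0,v_1,\dots,v_q\in\mathcal C$. We allow two kinds of moves along it.

- $\mathrm{Join}(j)$, for $1\le j\le q$, assigns the arc $(v_i,v_{i+1})$ to $v_i$ for every $i<j$.
- $\mathrm{Stop}(j)$, for $0\le j<q$, does the same and also makes $v_j$ a stop.

The first kind adds no stop, and the second adds at most one. Let $\sigma=1/(2200n)$. Call the routing *stable* if no move lowers $\Psi_\alpha$ by more than $\ln(1+\sigma^2)$.

Suppose that a move replaces $M$ by $M-X+Y$ with $X,Y\succeq0$. Put
$$
X'=\alpha R^{1/2}XR^{1/2},\quad Y'=\alpha R^{1/2}YR^{1/2},\quad \xi=\operatorname{tr}X',\quad\zeta=\operatorname{tr}Y'.
$$
If $\zeta<1$, the potential stays finite, and $\det(I-\alpha M)$ is multiplied by
$$
\det(I+X')\,\det\big(I-(I+X')^{-1/2}Y'(I+X')^{-1/2}\big)\ge(1+\xi)(1-\zeta).
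$$
At a stable routing we therefore have
$$
(1+\xi)(1-\zeta)\le1+\sigma^2\qquad\text{for every Join move}, \tag{10}
$$
$$
(1+\xi)(1-\zeta)\le e^{1/50}(1+\sigma^2)<1.03\qquad\text{for every Stop move}. \tag{11}
$$
Both inequalities are trivial when $\zeta\ge1$.

**[Stable routes are short].** We claim that, at a stable routing,
$$
b_up(u)\ge\sigma\quad\Longrightarrow\quad p(u)\le10\,d(u). \tag{12}
$$
Fix such a node $u$. In this step we divide all lengths by $p(u)$ and multiply all supplies by $p(u)$, which leaves $\xi$ and $\zeta$ unchanged. Now $p(u)=1$ and $b_u\ge\sigma$. Suppose that $d(u)<1/10$.

Let $m_i$ be the total supply of the nodes whose current route first meets the path $v_0,\dots,v_q$ at $v_i$. Then $m_0\ge\sigma$. Let $t_i$ be the length of this path from $v_0$ to $v_i$, and put
$$
c_i=t_i+p(v_i),\qquad S_j=\sum_{i<j}m_i,\qquad Q_j=\sum_{i<j}m_ic_i .
$$
Thus $c_0=1$ and $c_q=d(u)$.

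By acyclicity, a route can only visit the nodes $v_i$ in increasing order of $i$. Hence $\mathrm{Join}(j)$ changes only the routes that first meet the path at some $v_i$ with $i<j$. It removes their part after $v_i$, and replaces it by the path to $v_j$ followed by the old route of $v_j$. Taking for $X$ and $Y$ the removed and added costs, we get
$$
\xi=\sum_{i<j}m_ip(v_i)\le Q_j,\qquad\zeta=\sum_{i<j}m_i\big(t_j-t_i+p(v_j)\big),\qquad\zeta-\xi=S_jc_j-Q_j .
$$
Inequality (10) gives $\zeta-\xi\ge-\xi^2/(1+\xi)-\sigma^2$. Since $\xi\le Q_j$ and $\sigma\le S_j$, it follows that
$$
S_jc_j\ge\frac{Q_j}{1+Q_j}-S_j^2\qquad(1\le j\le q). \tag{13}
$$

We deduce by induction that
$$
c_j\ge1-4S_j\qquad(0\le j\le q). \tag{14}
$$
This is clear if $j=0$ or $S_j\ge1/4$. Otherwise, the induction hypothesis gives
$$
Q_j\ge S_j-4\sum_{i<j}m_iS_i\ge S_j-2S_j^2\ge0 .
$$
The function $y/(1+y)$ is increasing and at least $y-y^2$ for $y\ge0$. So $Q_j/(1+Q_j)\ge S_j-3S_j^2$, and (13) gives (14).

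As $c_q<1/10$, inequality (14) forces $S_q>1/8$. Choose $j<q$ with $S_j\le1/8<S_{j+1}$. For $i\le j$ we have $c_i\ge1/2$, and thus $p(v_i)\ge2/5$. The move $\mathrm{Stop}(j)$ has
$$
\xi=\sum_{i\le j}m_ip(v_i)\ge\frac1{20},\qquad\zeta=\sum_{i<j}m_i(t_j-t_i)\le\frac1{80}.
$$
Then $(1+\xi)(1-\zeta)>1.036$, contradicting (11). This proves (12).

**[Bounding the trace].** Let $\Delta=1/(2200k)$ and suppose $\Delta\le\alpha\le1/22$. Then $n\sigma\le\alpha k\le\alpha\operatorname{tr}R$. At a stable routing, (9) and (12) give
$$
\alpha\operatorname{tr}(RM)\le10\,\alpha\operatorname{tr}R+n\sigma\le11\,\alpha\operatorname{tr}R .
$$
Since $\operatorname{tr}R=k+\alpha\operatorname{tr}(RM)$, we conclude that
$$
\operatorname{tr}(RM)\le22k. \tag{15}
$$

**[Moving the barrier].** Start at $\alpha=0$ with a shortest-path routing for the lengths $\operatorname{tr}X_e$, without stops. Then $\Psi_0=0$. Inequality (15) holds, because $R=I$ and (7) gives $\operatorname{tr}M\le k$.

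Repeat the following $s+1$ times: increase $\alpha$ by $\Delta$, then apply moves that lower $\Psi_\alpha$ by more than $\ln(1+\sigma^2)$ until the routing is stable. As $s\le k$, we always have $\alpha\le1/22$, so (15) holds before each increase. The increase therefore keeps $I-\alpha M$ positive definite, and multiplies its determinant by at least
$$
1-\Delta\operatorname{tr}(RM)\ge0.99 .
$$
It thus adds less than $1/50$ to the potential.

At the end, $\Psi_\alpha<(s+1)/50$ with $\alpha=(s+1)\Delta$. Hence there are at most $s$ stops, and $M\prec\alpha^{-1}I$, as required.

The total number of moves is $O(k/\sigma^2)=O(kn^2)$. Each is found by computing shortest paths and testing $O(n^2)$ candidates. ∎

## Appendix C – Proof of Theorems 2.2 and 2.4

*Proof of Theorem 2.2.*

**[Choosing the routing].** For $\eta\in\mathbb R^k$, let
$$
x=\sum_{j\le k,\ \lambda_j>0}\eta_j\lambda_j^{-1/2}f_j,\qquad G=(G_1,\dots,G_m),\qquad z=(x,G).
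$$
These signals are linear in $\eta$, and $\mathcal E(x)\le|\eta|^2$. Summing (3) over $i$ gives
$$
\|G\|^2\le K|\eta|^2,\qquad\mathcal E(z)\le2K|\eta|^2 .
$$
On the arcs of Section 4.3, define $X_e\succeq0$ by
$$
\eta^\top X_e\eta=\frac{|\nabla_ez|^2}{800K\delta_e}.
$$
Lemma 4.3 gives $\sum_eF_eX_e\preceq I$, which is (7). Take the routing provided by Theorem 4.4. By (6), for every $\eta$,
$$
\sum_u\mu_u|z_u-z_{r(u)}|^2\le800K\,\eta^\top M\eta\le CK\frac{k}{s+1}|\eta|^2. \tag{16}
$$

**[Forming the groups].** For each stop, group the nodes whose route ends there. For each core, group the nodes whose route ends in that core. Every node on $\gamma_u$ has the same endpoint as $u$, and the cores are connected. We thus obtain at most $k+s$ connected groups.

**[Bounding the error].** Let $y$ equal $x_r$ on the group of a stop $r$, and $a_i(x)$ on the group of a core with label $i$. In the first case, $|x_u-y_u|\le|z_u-z_{r(u)}|$. In the second case, (4) gives
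$$
|x_u-y_u|\le|x_u-x_{r(u)}|+6|G_i(r(u))|\le7|z_u-z_{r(u)}|+6|G(u)| .
$$
The signal $y$ is piecewise constant and $k/(s+1)\ge1/2$. With (16), we obtain
$$
\|x-\Pi x\|^2\le\|x-y\|^2\le CK\frac{k}{s+1}|\eta|^2. \tag{17}
$$

An arbitrary signal is a sum $x_0+x_1+x_2$, where $x_0\in\ker L$, the signal $x_1$ has the form above with $|\eta|^2=\mathcal E(x_1)$, and $x_2$ is orthogonal to $f_1,\dots,f_k$. Their energies add.

Since the groups are connected, $\Pi x_0=x_0$. Also $\|x_2-\Pi x_2\|^2\le\|x_2\|^2\le\mathcal E(x_2)/\lambda_{k+1}$. We combine these facts with (17), and recall that $\lambda_{k+1}=288$ and $K\le C\log^2(2k)$. This gives the stated loss. Each step of the construction takes polynomial time by Appendices A and B. ∎

*Proof of Theorem 2.4.*

**[Upper bound].** Given a splitting into at most $k$ pieces, choose a nonzero $(k+1)$-bandlimited signal $x$ with mean zero for every $\mu^{(i)}$. Summing (1) gives $\Gamma\|x\|^2\le\mathcal E(x)\le\lambda_{k+1}\|x\|^2$.

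**[Defining the pieces].** Let $\pi_i(u)$ be the probability that the walk of Section 4.3, started at $u$, ends in a core with label $i$. Then $\sum_i\pi_i=1$. For an edge $\{u,v\}$, put $\rho_i(u,v)=\pi_i(v)$ if $\psi_u>\psi_v$, put $\rho_i(u,v)=0$ if $\psi_u=\psi_v$, and extend $\rho_i$ by symmetry. Define
$$
\mu^{(i)}_u=\mu_u\Big[\phi_i(u)^2+\Big(1-\sum_j\phi_j(u)^2\Big)\pi_i(u)\Big],
$$
$$
W^{(i)}_{uv}=\tfrac12W_{uv}\big[\phi_i(u)\phi_i(v)+\rho_i(u,v)\big].
$$
The masses sum to $\mu$ and the weights sum to at most $W$. The signal $\phi_i$ is positive on every connected component of the graph that meets $A_i$, and zero elsewhere. Every edge of $W^{(i)}$ lies in such a component. So this is a splitting into $m\le k$ pieces, and it is computable in polynomial time.

**[Bounding the gaps].** Fix $i$ and any signal $x$. Let $r$ be the endpoint of the walk from $u$, and let $\chi$ indicate that $r$ lies in a core with label $i$. By (4),
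$$
\chi\,(x_u-a_i(x))^2\le3\chi\,(x_u-x_r)^2+108\,(G_i(u)-G_i(r))^2+108\,G_i(u)^2 .
$$
Given that the walk uses an arc $e$, the probability that $\chi=1$ is $\rho_i(e)$. Hence (6) and Lemma 4.3 give
$$
\sum_u\mu_u\mathbb E\big[\chi\,(x_u-x_r)^2\big]\le400\sum_eW_e\,\rho_i(e)\,(\nabla_ex)^2,
$$
$$
\sum_u\mu_u\mathbb E\big[(G_i(u)-G_i(r))^2\big]\le400\,\mathcal E(G_i).
$$
Finally, $\mu^{(i)}_u\le\mu_u(\phi_i(u)^2+\pi_i(u))$. Together with (3), these estimates yield
$$
\begin{aligned}
\sum_u\mu^{(i)}_u(x_u-a_i(x))^2&\le C\Big(\|G_i\|^2+\mathcal E(G_i)+\sum_eW_e\,\rho_i(e)\,(\nabla_ex)^2\Big)\\
&\le CK\sum_{\{u,v\}}W^{(i)}_{uv}(x_u-x_v)^2 .
\end{aligned}
$$
The gap is thus at least $1/(CK)$. This is the stated bound, since $\lambda_{k+1}=288$. ∎
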